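\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}

\title{A Sharp Sample Threshold for Identifying a Rectangular Tri-Factorization of a Non-negative Regression Coefficient Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tri-factorizing a non-negative regression coefficient matrix, $M=X_1\Theta X_2$, sorts the responses into $Q$ groups and the covariates into $R$ groups. These groups can be interpreted only if the mean $MY_2$ determines them. Satoh and Tokuda proved that anchor variables suffice when $Q=R$, $\Theta$ is nonsingular and the design $Y_2$ has full row rank. We remove these three restrictions by selecting the sparsest anchored factorization, and we determine how many individuals $N$ are then needed. Let $F_j$ be the span of the columns of $\Theta$ on which covariate $j$ loads, and let $\nu=\max_U\sum_j\dim(F_j\cap U)/\dim U$, the maximum running over non-zero subspaces. For $N<\nu$ no design identifies the factors. For $N\ge\nu+Rs+\rank\Theta$, where each covariate has at most $s$ memberships, any design with a density identifies them almost surely. This holds for almost all loadings under a linear independence condition on $\Theta$, and the gap between the two bounds does not depend on the numbers of variables. For generic $\Theta$ we locate the threshold to within one individual. It can be a small fraction of the number of covariates even when $M$ has no zero entry, and in general it differs from the parameter count.
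\end{abstract}

\section{Introduction}\label{sec:intro}

Non-negative matrix factorization (NMF) describes data through additive parts \citep{lee1999}, and its three-factor form clusters rows and columns at once \citep{ding2006}. \citet{satoh2026} carried this form over to regression. Given $P_1$ responses $Y_1$ and $P_2$ covariates $Y_2$ on $N$ individuals, they fit
\begin{equation}\label{eq:model}
Y_1\approx MY_2,\qquad M=X_1\Theta X_2 .
\end{equation}
Here $X_1$ holds $Q$ response profiles, $X_2$ holds $R$ covariate profiles, and $\Theta$ records the paths between the two sets of groups.

Their identifiability result (Proposition~5 of that paper) assumes that each group has an \emph{anchor}, a variable belonging to no other group. It recovers $X_1$ and $\Theta X_2$ from $M$ when $\rank M=Q$, and all three factors when also $Q=R$. A counterexample shows that the second step can fail for $Q<R$. The result starts from $M$, so to apply it to the regression they require $Y_2$ to have full row rank, and hence $N\ge P_2$. Yet the method is meant for $Q<R$, where a response group can draw on several covariate groups, and it is applied with $P_2>N$.

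Earlier work covers these two difficulties separately.
\begin{itemize}
\item \textbf{(i) Anchor and volume conditions} identify the factors of a fully observed matrix \citep{donoho2003,arora2012}. For tri-factorizations, \citet[Theorems~4.1 and~4.2]{saha2025} treat $Q=R=\rank M$. For unequal ranks they point to an extreme-ray condition in the anchored case, and observe that their volume argument does not carry over.
\item \textbf{(ii) Sparse dictionary learning} allows more components than the rank, again for a fully observed matrix \citep{aharon2006,sitharam2014,garfinkle2019}. See \citet{mu2026} for sparsity in tri-factorization. Blind compressed sensing \citep{gleichman2011} compresses each column separately, whereas $Y_2$ mixes the columns of $M$ with one another.
\item \textbf{(iii) Recovery with known directions} does allow the columns to be mixed. It takes as given either the mixing matrix \citep{golbabaee2013} or a subspace for each column \citep{boufounos2011}.
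\item \textbf{(iv) Joint sparse recovery} needs no such knowledge, but it requires more individuals than there are active covariates \citep{davies2012}.
\end{itemize}

The nearest results concern NMF from compressed data. In our notation, \citet[Theorem~1]{sharan2019} obtain uniqueness from order $(R+k)\log P_2$ individuals. They assume $\rank M=R$, random groups of size $k$ and a sparse binary random design. \citet{chaudhry2024} obtain exact recovery from two-sided or data-adapted sketches, which a regression design does not supply.

We treat unequal ranks and $P_2>N$ together, and obtain three results.
\begin{enumerate}
\item We find the \textbf{sample threshold for arbitrary $Q$, $R$ and $\rank\Theta$}, with soft memberships, up to an additive term free of $P_1$ and $P_2$ (Theorem~\ref{thm:main}). The design may have any joint density. No extreme-ray condition is imposed on $\Theta$.
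\item For generic $\Theta$ we give the threshold \textbf{to within one individual} (Theorem~\ref{thm:generic}). When $\rank M=R$ and the largest covariate group has $k$ members, $k+R$ individuals suffice and $k+R-2$ do not.
\item We \textbf{evaluate the threshold} from the group sizes (Proposition~\ref{prop:values}). The formula is exact for hard covariate groups. For overlapping groups we give two bounds, and examples show that both are sharp.
\end{enumerate}

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:values} evaluates the threshold, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:disc} discusses the limits of the results. The proofs are in Appendix~\ref{app}.

\section{Model and its relation to established results}\label{sec:model}

\subsection{The model}

Let $X_1\in\RR_{\ge0}^{P_1\times Q}$, $\Theta\in\RR_{\ge0}^{Q\times R}$, $X_2\in\RR_{\ge0}^{R\times P_2}$ and $Y_2\in\RR^{P_2\times N}$. A non-negative matrix with $R$ rows is \emph{separable} if for each $r$ one of its columns, an anchor of group $r$, is a positive multiple of the unit vector $e_r$. The triple $(X_1,\Theta,X_2)$ is \emph{admissible} if $X_1^\top$ and $X_2$ are separable and have unit row sums. This is the anchored class of \citet{satoh2026}.

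Write $\theta_1,\dots,\theta_R$ for the columns of $\Theta$ and $\nnz$ for the number of non-zero entries. Let $T_j$ be the support of column $j$ of $X_2$, that is, the possibly empty set of groups to which covariate $j$ belongs. Put
\[
d=\rank\Theta,\qquad s=\max_j|T_j|,\qquad k=\max_r\#\{j:r\in T_j\},\qquad L=\nnz(X_2).
\]
Let $s_1$ be the largest number of non-zero entries in a row of $X_1$.

We fix one anchor in each group, and let $J$ be the set of the other $P_2-R$ covariates. The \emph{loadings} are the non-zero entries of $X_1$ and $X_2$ outside the chosen anchors. They determine the anchor entries through the normalization. ``Almost all loadings'' refers to Lebesgue measure, with the supports held fixed.

\subsection{Identification from the mean}

Consider all admissible triples $(\tilde X_1,\tilde\Theta,\tilde X_2)$ with the same $Q$ and $R$ that satisfy $\tilde X_1\tilde\Theta\tilde X_2Y_2=MY_2$. Keep those that minimize $\nnz(\tilde X_2)$, and among them those that minimize $\nnz(\tilde X_1)$. We call $(X_1,\Theta,X_2)$ \emph{identified} if the triples that remain are exactly its relabellings. The rule requires no knowledge of the supports or of $d$, $s$, $k$ and $L$.

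Our assumption on $\Theta$ is
\begin{equation}\label{eq:K}
\begin{gathered}
\text{every $\min(s+1,R)$ columns of $\Theta$ are linearly independent,}\\
\text{and so are every $\min(s_1+1,Q)$ rows.}
\end{gathered}\tag{K}
\end{equation}
It holds whenever $\Theta$ is square and nonsingular. For hard groups ($s=s_1=1$) it only excludes zero or proportional columns and rows.

\begin{remark}[Anchors alone are not enough]\label{rem:rule}
Let $d=Q=2$, let $\Theta$ be positive, and let $N$ be less than the number of non-zero columns of $X_2$. Some $v\ne0$ supported on these columns satisfies $v^\top Y_2=0$. For small $t$ the matrix $\Theta X_2+te_1v^\top$ is non-negative and gives the same mean. It has a separable factorization with $R$ groups: take its two extreme columns and $R-2$ other non-zero columns as anchors. Without a selection rule, therefore, not even $M$ is determined.
\end{remark}

\begin{remark}[The role of (K)]
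Suppose that $d<R$ and every $d$ columns of $\Theta$ are independent. The column part of \eqref{eq:K} then reads $s<d$, and identification fails as soon as $|T_j|\ge d$ for some $j\in J$. If $|T_j|>d$, Carath\'eodory's theorem gives a sparser column. If $|T_j|=d$, choose $r\notin T_j$ and write $\theta_r=\Theta\alpha$ with $\alpha$ supported on $T_j$. Since $\Theta\ge0$, some entry of $\alpha$ is positive. Moving column $j$ of $X_2$ along $e_r-\alpha$ until an entry vanishes, and renormalizing, gives a different factorization that is at least as sparse.
\end{remark}

\subsection{Relation to established results}

Table~\ref{tab:pos} compares the settings. For $Q=R=d$ and a design of full row rank, our proof uses neither sparsity nor genericity, and it gives back the uniqueness statement of \citet{satoh2026}.

\begin{table}[h]
\caption{Results that identify the covariate groups. The first two take $M$ as observed, which corresponds to a design of full row rank.}\label{tab:pos}
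\centering\small
\begin{tabular}{llll}
\toprule
Result & Ranks & Design & Individuals\\
\midrule
\citet{satoh2026} & $Q=R=d$ & full row rank & $N\ge P_2$\\
\citet{saha2025} & $Q=R=d$ & full row rank & $N\ge P_2$\\
\citet{sharan2019} & $R=d$ & sparse binary & order $(R+k)\log P_2$\\
Theorem~\ref{thm:main} & any, under (K) & any density & between $\nu$ and $\nu+Rs+d$\\
Theorem~\ref{thm:generic} (generic $\Theta$) & any, under (K) & any density & $R+n_0$ or $R+n_0+1$\\
\bottomrule
\end{tabular}
\end{table}

\section{The number of individuals needed}\label{sec:main}

\subsection{An arbitrary parameter matrix}

Column $j$ of $\Theta X_2$ lies in $F_j=\spn\{\theta_r:r\in T_j\}$. For a subspace $U\subseteq\RR^Q$, that column can move in $\dim(F_j\cap U)$ directions of $U$ without any change of membership. Each individual places at most $\dim U$ linear constraints on all these movements together. This suggests the quantity
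\begin{equation}\label{eq:nu}
\nu=\max_{\{0\}\ne U\subseteq\RR^Q}\ \frac{1}{\dim U}\sum_{j=1}^{P_2}\dim(F_j\cap U).
\end{equation}
When $s=1$, $\lceil\nu\rceil$ is the least number of linearly independent sets that cover the non-zero columns of $M$ \citep{edmonds1965}.

\begin{theorem}\label{thm:main}
Let $(X_1,\Theta,X_2)$ be admissible and satisfy \eqref{eq:K}.

\emph{(a)} If $Y_2$ has full row rank, the triple is identified for almost all loadings.

\emph{(b)} If $Y_2$ has a Lebesgue density on $\RR^{P_2\times N}$ and
\[
N\ge\nu+Rs+d,
\]
then for almost all loadings the triple is identified with probability one.

\emph{(c)} If $N<\nu$, then for all loadings and every $Y_2$ there is a continuum of admissible triples with the same mean and distinct coefficient matrices. They share $X_1$ and the zero patterns of $\Theta$ and $X_2$.

In \emph{(a)} and \emph{(b)}, no loadings of $X_2$ need be excluded if $s=1$, and none of $X_1$ if $s_1=1$ or $d=Q$. In \emph{(a)}, none of $X_2$ need be excluded if $d=R$.
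\end{theorem}

\noindent Part (a) identifies all three factors for $Q<R$, for $Q>R$ and for singular $\Theta$. Parts (b) and (c) give the threshold. The alternatives in (c) survive even if $X_1$, every membership and the direction of every $\theta_r$ are revealed. By (b), not knowing any of these costs at most $Rs+d$ individuals, however many covariates there are.

\subsection{A generic parameter matrix}

For generic $\Theta$ the additive term can be determined as well. Let $n_0$ be the least $n\ge0$ for which the $L-R$ vectors
\begin{equation}\label{eq:tensor}
c_r\otimes z_j\qquad(j\in J,\ r\in T_j)
\end{equation}
are linearly independent for some, and hence almost all, $c_r\in\RR^d$ and $z_j\in\RR^n$. It depends only on $d$ and the supports, and it is finite when $s\le d$. It can be found by computing ranks at randomly drawn points. Independence of \eqref{eq:tensor} defines the tensor matroid studied by \citet{brakensiek2024}.

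\begin{theorem}\label{thm:generic}
Fix the supports of separable $X_1^\top$ and $X_2$, and fix $1\le d\le\min(Q,R)$. Assume that $s<d$ or $d=R$, and that $s_1<d$ or $d=Q$. Let $Y_2$ have a Lebesgue density. For almost all positive $\Theta$ on the manifold of rank-$d$ matrices and almost all loadings, the following hold with probability one.

\emph{(a)} If $N\ge R+n_0+1$, the triple is identified.

\emph{(b)} If $N\le R+n_0-1$, a continuum of admissible triples with the same $X_1$ and the same supports have the same mean and distinct coefficient matrices.
\end{theorem}

\begin{remark}[Min--max scaling]
\citet{satoh2026} map each covariate onto $[0,1]$, after which $Y_2$ has no density. If the raw design has one, this costs at most one individual in Theorem~\ref{thm:generic}(a). Indeed, subtracting the first individual from the others leaves $E^{-1}W$, where $W$ has a density and $E$ is the diagonal matrix of ranges. Given the raw data, absorbing $E^{-1}$ into $X_2$ and renormalizing is a change of parameters that preserves supports and null sets. The claim follows from Fubini's theorem.
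\end{remark}

\section{Evaluating the threshold}\label{sec:values}

Although \eqref{eq:nu} ranges over all subspaces, the group sizes nearly determine it when $\Theta$ is in general position and the overlap is small relative to the rank. Let $c$ be the largest integer such that every $c$ columns of $\Theta$ are independent. For generic $\Theta$, $c=d$.

\begin{proposition}\label{prop:values}
Under \eqref{eq:K} the following hold.

\emph{(a)} $\displaystyle\max\Bigl\{k,\frac Ld\Bigr\}\le\nu\le\max\Bigl\{k,\frac{L}{c-s+1}\Bigr\}$.

\emph{(b)} If $d=R$, then $\nu=k$ and $n_0=k-1$, whatever the overlap.

\emph{(c)} If $s=1$, then $n_0=\max\{k-1,\lceil(L-R)/d\rceil\}$. If also $c=d$, then $\nu=\max\{k,L/d\}$.
\end{proposition}

\noindent Thus for $c=d$ and $s\ll d$ the threshold is about $\max\{k,L/d\}$, apart from the additive term. The first quantity reflects the largest group. The second reflects that each individual supplies $d$ independent equations for the $L$ entries of $X_2$. By (b) and Theorem~\ref{thm:generic}(b), an additive term of order $R$ cannot be removed from Theorem~\ref{thm:main}(b).

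\section{Examples}\label{sec:examples}

In all three examples $d=Q<R$.

\subsection{A dense coefficient matrix with many covariates}

Take $Q=10$, $R=20$ and $P_2=1000$, with twenty hard groups of fifty covariates and a generic positive $\Theta$. If $X_1$ has no zero row, every entry of $M$ is positive, so sparse regression has nothing to exploit. Here $n_0=\max\{49,98\}=98$. The factorization is identified from $119$ individuals and is not identified from $117$.

Now allow each covariate outside the anchors to belong to two groups, with no group larger than $220$. Then $L\le1980$, and Proposition~\ref{prop:values}(a) gives $\nu\le220$. By Theorem~\ref{thm:main}(b), $270$ individuals suffice.

\subsection{The dimensions of the nutrimouse analysis}

The nutrimouse analysis of \citet{satoh2026} has $Q=2$, $R=3$, $P_2=120$ and $N=40$. At these ranks \eqref{eq:K} requires hard gene groups, so $L$ is the number of active genes. If $L>80$, Theorem~\ref{thm:main}(c) rules out identification for every design. For generic parameters and a design with a density, Theorem~\ref{thm:generic} gives identification when $L\le75$ and $k\le37$. It rules identification out when $L\ge78$ or $k\ge39$. These statements concern the dimensions of that study; we have not refitted its data.

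\subsection{Equal counts with different thresholds}

Take $Q=3$ and $R=4$, with every three columns of $\Theta$ independent. Use four anchors and $2t$ covariates with two memberships each, where $t$ is a multiple of three. Both of the following patterns have $P_2=2t+4$, $L=4t+4$ and $k=t+1$.

In the first, each of the six pairs of groups receives $t/3$ covariates. A line $U$ lies in at most three of the six planes and contains at most one $\theta_r$, so its ratio in \eqref{eq:nu} is at most $t+1$. A plane $U$ equals at most one of the six and contains at most two $\theta_r$, so its ratio is at most $(2t+t/3+2)/2$. The maximum is therefore attained at $U=\RR^3$, and $\nu=L/3\approx2P_2/3$. This is the lower bound in Proposition~\ref{prop:values}(a).

In the second, the pairs $\{1,2\}$ and $\{3,4\}$ receive $t$ covariates each. The two planes meet in a line, which gives $\nu\ge2t=P_2-4$. This is within $2$ of the upper bound $L/2$. The two models have equally many parameters, but the second needs almost as many individuals as covariates.

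\section{Discussion and conclusion}\label{sec:disc}

The tri-factorized regression can be identified without equal ranks, without a nonsingular $\Theta$ and without a design of full row rank. The required number of individuals is governed by $\nu$, which measures how strongly the covariate effects concentrate in one subspace. Above the threshold, the statement $\theta_{qr}=0$ refers to a unique sparsest factorization, up to relabelling. Path hypotheses are then well defined for $Q<R$ as well.

Several limits remain. The results concern the exact mean and give no error rates under noise. The selection rule is combinatorial, and we do not provide an efficient algorithm for it. With overlapping groups a null set of loadings is excluded. Finally, Theorem~\ref{thm:generic} leaves the single value $N=R+n_0$ undecided, and for special $\Theta$ we do not know whether the factor $s$ in the additive term is needed.

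\appendix
\section{Proofs}\label{app}

We use the following facts about semialgebraic sets and maps \citep[Sections~2.8 and~9.3]{bochnak1998}. A map does not increase dimension. If all its fibres have dimension at most $f$, the dimension of the domain exceeds that of the image by at most $f$. If the domain has dimension $m$, the points with infinite fibre form a semialgebraic set of dimension at most $m-1$. A semialgebraic subset of $\RR^m$ either has an interior point or has dimension less than $m$, and in the latter case it is null.

\subsection{Splitting a known product}

A \emph{monomial} matrix is a permutation matrix times a positive diagonal matrix. The full-rank case of the next lemma is the usual anchor argument \citep{arora2012,satoh2026}.

\begin{lemma}\label{lem:split}
Let $C$ have $R$ columns, every $\min(s+1,R)$ of them independent. Let $X$ be separable, with columns $x_j$ whose supports $T_j$ have size at most $s$. For almost all loadings the following holds. If $CX=\tilde C\tilde X$, where $\tilde X$ is separable with $R$ rows and $\nnz(\tilde X)\le\nnz(X)$, then $X=B\tilde X$ for a monomial $B$. No loadings need be excluded if $s=1$ or $\rank C=R$.
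\end{lemma}

\begin{proof}
If $\rank C=R$, then $CX$ has rank $R$, so $X$ and $\tilde X$ have the same row space and $X=B\tilde X$ with $B$ invertible. The anchors of $\tilde X$ give $B\ge0$, and those of $X$ give $B^{-1}\ge0$. Hence $B$ is monomial.

Otherwise $s+1<R$, and every $s+1$ columns of $C$ are independent. We use two properties:
\begin{itemize}
\item[(i)] $C$ is injective on the span of any $s+1$ or fewer columns of $X$;
\item[(ii)] no $x_j$ lies in the span of fewer than $|T_j|$ other columns of $X$.
\end{itemize}
For (i), suppose that $x_j$, $j\in I$, are independent and $|I|\le s+1$. A non-zero term in a non-zero maximal minor supplies distinct indices $r_j\in T_j$. At the point $x_j=e_{r_j}$ the vectors $Cx_j$ are independent. Some maximal minor of $(Cx_j)_{j\in I}$ is thus a non-zero polynomial in the entries of $X$, and we exclude its zero set. There are finitely many sets $I$. For (ii), fix the other columns. The span of fewer than $|T_j|$ of them meets $\RR^{T_j}$ in a proper subspace, which $x_j$ almost always avoids. Both properties are unchanged when columns are rescaled, so they do not depend on the anchor entries. Both always hold if $s=1$.

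Rescale the rows of $\tilde X$, and the columns of $\tilde C$ inversely, so that $\tilde x_{j(r)}=e_r$ for a set of anchors $\tilde A=\{j(1),\dots,j(R)\}$. Put $B=(x_{j(1)},\dots,x_{j(R)})\ge0$. Then $\tilde C=CB$, and $C(x_j-B\tilde x_j)=0$ for all $j$. Let $\tilde T_j$ be the support of $\tilde x_j$, and call $j$ \emph{short} if $|\tilde T_j|\le s$. By (i),
\begin{equation}\label{eq:short}
x_j=B\tilde x_j\qquad\text{for every short }j.
\end{equation}
It follows that
\begin{equation}\label{eq:nogain}
|\tilde T_j|\ge|T_j|\qquad\text{for every }j\notin\tilde A.
\end{equation}
For short $j$ this is (ii), and for the others it holds because $|T_j|\le s$.

Let $m$ be the number of groups $r$ such that no column of $B$ is a positive multiple of $e_r$. At least $R-m$ indices $j\in\tilde A$ have $|T_j|=1$, so
\[
\sum_{j\in\tilde A}\bigl(|\tilde T_j|-|T_j|\bigr)\ge-m(s-1).
\]
Take one of these $m$ groups, say $r$, and let $j$ be its anchor in $X$. Then $j\notin\tilde A$. Nor is $j$ short, since \eqref{eq:short} and non-negativity would force a column of $B$ to be a positive multiple of $e_r$. Hence $|\tilde T_j|-|T_j|\ge s$. Together with \eqref{eq:nogain}, this gives
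\[
0\ge\nnz(\tilde X)-\nnz(X)\ge ms-m(s-1)=m.
\]
So $m=0$ and $B$ is monomial. Equality must then hold throughout \eqref{eq:nogain}. Every $j$ is therefore short, and \eqref{eq:short} gives $X=B\tilde X$.
\end{proof}

From now on $C\in\RR^{d\times R}$ consists of $d$ independent rows of $\Theta$. It has the same kernel as $\Theta$, so it satisfies the column part of \eqref{eq:K}. The maximum in \eqref{eq:nu} may be restricted to subspaces of the column space of $\Theta$. We may therefore compute $\nu$ with $C$ in place of $\Theta$, and regard each $F_j$ as a subspace of $\RR^d$ of dimension $|T_j|$.

A \emph{competitor} is a pair $(\tilde C,\tilde X)$ such that $\tilde C\in\RR^{d\times R}$, $\tilde X$ is separable, $\nnz(\tilde X)\le L$ and $\tilde C\tilde XY_2=CX_2Y_2$.

\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:K}, and let the loadings avoid the exceptional sets of Lemma~\ref{lem:split} for $(C,X_2)$ and $(\Theta^\top,X_1^\top)$. If $\rank(X_2Y_2)=R$ and every competitor satisfies $\tilde C\tilde X=CX_2$, then the triple is identified.
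\end{lemma}

\begin{proof}
Since $X_1$ has full column rank, $\Lambda X_1\Theta=C$ for some matrix $\Lambda$. Let an admissible triple have the same mean and $\nnz(\tilde X_2)\le L$. Then $(\Lambda\tilde X_1\tilde\Theta,\tilde X_2)$ is a competitor. Lemma~\ref{lem:split} and the unit row sums give $\tilde X_2=X_2$ after relabelling. Because $X_2Y_2$ has full row rank, $\tilde X_1\tilde\Theta=X_1\Theta$. If also $\nnz(\tilde X_1)\le\nnz(X_1)$, Lemma~\ref{lem:split} applied to the transpose gives $\tilde X_1=X_1$ after relabelling. Hence $\tilde\Theta=\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(a)} A design of full row rank satisfies both conditions of Lemma~\ref{lem:reduce}.

\medskip\noindent\emph{(b)} Since $N\ge R$, the matrix $X_2Y_2$ has rank $R$ almost surely. It remains to exclude competitors with $D=CX_2-\tilde C\tilde X\ne0$. We sort them by the column space of $D$. Counting linear maps according to their image is a device from the theory of quiver representations \citep{schofield1992,crawley1996}. The point here is to bound the count through the true subspaces $F_j$, although the competitor chooses its own.

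For the moment let all $L$ non-zero entries of $X=X_2$ vary freely. Fix $\rho\in\{1,\dots,d\}$, the supports $\tilde T_j$ of the competitor, and its anchors $\tilde A=\{j(1),\dots,j(R)\}$. There are finitely many such choices. As before, scale so that $\tilde x_{j(r)}=e_r$. Let $\mathcal W$ be the semialgebraic set of tuples $(U,X,\tilde C,\tilde X)$ with these supports and anchors, such that $U\subseteq\RR^d$ has dimension $\rho$ and contains every column of $D$. We bound $\dim\mathcal W$ by choosing its coordinates in three steps.
\begin{enumerate}
\item The subspace $U$ contributes $\rho(d-\rho)$ dimensions.
\item The columns $x_j$ with $j\in\tilde A$ contribute at most $Rs$. Column $r$ of $\tilde C$ must then lie in $Cx_{j(r)}+U$, so $\tilde C$ contributes $\rho R$.
\item For each $j\notin\tilde A$, the pair $(x_j,\tilde x_j)$ lies in the kernel of the linear map
\[
\RR^{T_j}\times\RR^{\tilde T_j}\to\RR^d/U,\qquad(x,\tilde x)\mapsto Cx-\tilde C\tilde x+U .
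\]
The image contains $(F_j+U)/U$, which has dimension $|T_j|-\dim(F_j\cap U)$. The kernel therefore has dimension at most $|\tilde T_j|+\dim(F_j\cap U)$.
\end{enumerate}
We have $\sum_{j\notin\tilde A}|\tilde T_j|\le L-R$ and $\sum_j\dim(F_j\cap U)\le\rho\nu$. Hence
\[
\dim\mathcal W\le L+\rho(d-\rho+R+\nu)+R(s-1)\le L+\rho(\nu+Rs+d-\rho)<L+\rho N .
\]
When $\rank D=\rho$, the designs with $DY_2=0$ form a space of dimension $(P_2-\rho)N$. The pairs $(X,Y_2)$ that admit a competitor with $D\ne0$ thus lie in a semialgebraic set of dimension less than $L+P_2N$, which is null. By Fubini's theorem, almost every $X$ admits such a competitor only for a null set of designs.

This property of $X$ is preserved when a column of $X$ is multiplied by a positive number. One multiplies the same column of $\tilde X$, and divides the corresponding row of $Y_2$, by that number. The property therefore does not depend on the anchor entries, and it holds for almost all loadings of the normalized $X_2$. Lemma~\ref{lem:reduce} now applies.

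If $s=1$, we can hold $X$ fixed throughout. Step~2 then contributes $\rho R$. In step~3, $\tilde x_j$ solves $\tilde C\tilde x_j\in Cx_j+U$. If $Cx_j\notin U$, this system is inhomogeneous, so its solution set is empty or has dimension at most $|\tilde T_j|-1$. In every case a non-empty solution set has dimension at most $|\tilde T_j|-|T_j|+\dim(F_j\cap U)$. Since $\sum_{j\notin\tilde A}|T_j|\ge L-R$, step~3 contributes at most $\rho\nu$. The total is at most $\rho(d-\rho+R+\nu)<\rho N$. The exceptional designs are thus null for every $X_2$. The other claims about exceptional loadings come from Lemma~\ref{lem:split}.

\medskip\noindent\emph{(c)} Choose $U$ with $\sum_j\dim(F_j\cap U)>N\dim U$, and let $y_j^\top$ be row $j$ of $Y_2$. The linear map
\[
\bigoplus_j(F_j\cap U)\to U\otimes\RR^N,\qquad(f_j)\mapsto\sum_jf_jy_j^\top
\]
has a non-zero element $(f_j)$ in its kernel. Write $f_j=Ch_j$ with $h_j$ supported on $T_j$, and let $H=(h_1,\dots,h_{P_2})$. Then $\Theta HY_2=0$ and $\Theta H\ne0$. For small $t$, the matrix $X_2+tH$ is non-negative and has the support of $X_2$. Normalize its rows and absorb the scales into the columns of $\Theta$. The resulting admissible triple has coefficient matrix $M+tX_1\Theta H$ and mean $MY_2$. Since $X_1\Theta H\ne0$, these coefficient matrices are distinct. \qed

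\subsection{Proof of Theorem~\ref{thm:generic}}

Almost every $\Theta$ of rank $d$ satisfies \eqref{eq:K} and has its first $d$ rows independent. Take these rows as $C$. Put the anchors first and move their scales into $C$, so that the covariate factor becomes $(I_R,H)$. The pair $(C,H)$ has $m=dR+L-R$ free coordinates. The map from the original parameters to $(C,H)$ is a submersion, so it suffices to argue for almost all $(C,H)$.

Split $Y_2$ into its anchor rows $Y_A$ and its other rows $Y_J$. Put
\[
Z=Y_A+HY_J,\qquad\varphi(C,H)=CZ.
\]
The derivative of $\varphi$ is
\begin{equation}\label{eq:deriv}
(\dot C,\dot H)\mapsto\dot CZ+C\dot HY_J ,
\end{equation}
where $\dot H$ vanishes outside the support of $H$. If $\rank Z<R$, this map is not injective. If $\rank Z=R$, let the columns of $K\in\RR^{N\times(N-R)}$ span $\ker Z$. A matrix has the form $\dot CZ$ exactly when its product with $K$ is zero. So \eqref{eq:deriv} is injective if and only if $\dot H\mapsto C\dot HY_JK$ is injective. This is the independence of \eqref{eq:tensor}, with $c_r$ the columns of $C$ and $z_j\in\RR^{N-R}$ the rows of $Y_JK$. Any choice of the $z_j$ occurs for some design, because $Y_A$ can be chosen to make $Z=(I_R,0)$. Thus \eqref{eq:deriv} is nowhere injective if $N<R+n_0$. If $N=R+n_0$, it is injective outside a proper algebraic set of triples $(C,H,Y_2)$.

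\medskip\noindent\emph{(a)} We show that $R+n_0$ individuals leave finitely many competitors, and that one more individual removes the false ones. This is the usual passage from finite to unique recovery; see \citet{breiding2023} for unstructured linear measurements.

Use the first $R+n_0$ individuals, and fix a design for which $\varphi$ is an immersion outside a proper algebraic set. Almost every design qualifies. Fix the supports and anchors of a competitor, with its anchor entries scaled to one. It has at most $m$ free coordinates. The values that the map $(\tilde C,\tilde X)\mapsto\tilde C\tilde XY_2$ takes infinitely often therefore form a semialgebraic set $\mathcal E$ of dimension at most $m-1$. The set $\varphi^{-1}(\mathcal E)$ has no interior point, since $\varphi$ maps every open ball onto a set of dimension $m$. Hence it is null.

There are finitely many supports and anchor sets. So for almost all $(C,H)$ the competitors produce only finitely many differences $D=C(I_R,H)-\tilde C\tilde X$. Almost every further column $y$ of the design has $Dy\ne0$ for each non-zero $D$ among them. Fubini's theorem and Lemma~\ref{lem:reduce} give (a).

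\medskip\noindent\emph{(b)} For every design, the derivative has locally constant rank less than $m$ at almost all $(C,H)$. By the constant rank theorem, the fibre of $\varphi$ through such a point contains a curve. Nearby points $(\tilde C,\tilde H)$ on the curve have positive free coordinates. Extend $\tilde C$ to $Q$ rows by the linear relations that express the rows of $\Theta$ through its first $d$ rows. The extended matrix is positive by continuity. After normalization we obtain admissible triples with the same $X_1$, supports and mean. Finally, $\tilde C(I_R,\tilde H)$ determines $\tilde C$. It then determines $\tilde H$, because near $C$ the columns of $\tilde C$ indexed by each $T_j$ are independent. The coefficient matrices along the curve are therefore distinct. \qed

\subsection{Proof of Proposition~\ref{prop:values}}

A set function $f$ is \emph{supermodular} if $f(W)+f(W')\le f(W\cup W')+f(W\cap W')$. We need a form of Shearer's inequality \citep{chung1986}. Let $f$ be supermodular on the subsets of $S\subseteq\{1,\dots,R\}$, with $f(\emptyset)=0$ and with its maximum at $S$. Then
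\begin{equation}\label{eq:shearer}
\sum_jf(T_j\cap S)\le kf(S).
\end{equation}
To see this, put $\bar f(W)=\max_{W'\subseteq W}f(W')$. This function is supermodular and non-decreasing, with $\bar f(\emptyset)=0$ and $\bar f(S)=f(S)$. Order $S$, and let $p_r\ge0$ be the increase of $\bar f$ when $r$ is added to its predecessors. Supermodularity gives $f(W)\le\bar f(W)\le\sum_{r\in W}p_r$. Each $r$ lies in at most $k$ of the sets $T_j$, and $\sum_{r\in S}p_r=f(S)$. This proves \eqref{eq:shearer}.

\medskip\noindent\emph{(a)} For the lower bound, take $U=\spn\{\theta_r\}$ for a largest group $r$, and then take $U$ to be the column space of $\Theta$.

For the upper bound, fix $U\subseteq\RR^Q$ of dimension $\rho$. Define
\[
\zeta(W)=\dim\{h\in\RR^R:\ h\text{ is supported on }W,\ \Theta h\in U\}.
\]
The dimension formula for sums of subspaces shows that $\zeta$ is supermodular. Moreover $\zeta(T_j)=\dim(F_j\cap U)$, and $\zeta(W)\le\rho$ whenever $|W|\le c$. Put $b=c-s+1\ge1$ and
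\[
\lambda=\min_{|W|<b}\frac{\rho-\zeta(W)}{b-|W|}\ge0 ,
\]
and let $S$ attain the minimum. The function $f(W)=\zeta(W)-\lambda|W|$ is supermodular, and
\[
f(W)\le\rho-\lambda b=f(S)\qquad\text{whenever }|W|\le c.
\]
For $|W|<b$ this follows from the definition of $\lambda$. For $b\le|W|\le c$ it follows from $\zeta(W)\le\rho$. In particular $\rho-\lambda b\ge f(\emptyset)=0$. Since $|S\cup T_j|\le b-1+s=c$,
\[
f(T_j)\le f(T_j\cap S)+f(T_j\cup S)-f(S)\le f(T_j\cap S).
\]
Summing over $j$ and using \eqref{eq:shearer}, we obtain
\[
\sum_j\dim(F_j\cap U)\le\lambda L+k(\rho-\lambda b)=\lambda b\cdot\frac Lb+(\rho-\lambda b)\,k\le\rho\max\Bigl\{k,\frac Lb\Bigr\}.
\]

\noindent\emph{(b)} If $d=R$, apply \eqref{eq:shearer} to $f=\zeta$ and $S=\{1,\dots,R\}$. As $\zeta(S)\le\rho$, this gives $\nu\le k$, and (a) gives equality. In \eqref{eq:tensor}, generic $c_r$ form a basis. Independence then means that for each $r$ the vectors $z_j$ with $j\in J$ and $r\in T_j$ are independent. For generic $z_j$ this holds exactly when $n\ge k-1$.

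\medskip\noindent\emph{(c)} Independence of \eqref{eq:tensor} requires $n\ge k-1$ and $dn\ge L-R$. Conversely, assume both inequalities. If $L=R$ there is nothing to prove. Otherwise list the $L-R$ active covariates of $J$ group by group, and deal them cyclically into $n$ classes. Each class receives at most $d$ covariates, all from different groups. Set $z_j=e_i$ on class $i$, and choose the $c_r$ with every $d$ of them independent. The vectors \eqref{eq:tensor} are then independent. The value of $\nu$ follows from (a). \qed

\end{document}
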